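# Cost of rejecting training examples in incremental projection learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa observed that a training example with zero training error may become useful later, and they proposed another criterion for rejecting examples. We determine how much the two criteria can lose, and how many passes over $m$ examples repair the loss. The usual criterion is studied without noise and theirs under a positive definite noise covariance. In the two cases, $\kappa$ bounds the condition number of the Gram matrix and of the noise covariance, respectively.

First, their criterion is shown to be the usual one applied in an auxiliary space, so it can discard useful examples when the noise is correlated. Second, convergence rates are derived for repeated passes. Finally, training sets with matching rates are constructed. For $\kappa\ge2$, $\varepsilon\le1/2$, and $m$ large in terms of $\kappa$ and $\varepsilon$, the worst-case number of passes needed for relative error $\varepsilon$ has order

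- $\sqrt\kappa\,\ln(1/\varepsilon)$ under random reshuffling,
- $\sqrt\kappa\,\ln m\,\ln(1/\varepsilon)$ in a fixed order,
- $\kappa\ln^2m\,\ln(1/\varepsilon)$ in arbitrarily changing orders.

For fixed $\kappa>1$, one pass with their criterion multiplies the variance by $(1+o(1))(\sqrt\kappa-1)^2\pi^{-2}\ln^2m$ in the worst case.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $H$, $f$ | reproducing kernel Hilbert space, target function |
| $\psi_j$, $A$ | sampling function, sampling operator |
| $Q$ | noise covariance matrix |
| $S$, $S_p$ | accepted set, accepted set after $p$ passes |
| $P_S$ | orthogonal projection onto $\mathrm{span}\{\psi_j:j\in S\}$ |
| $f_S$, $V_S$ | learning result and information operator for $S$ |
| $\varepsilon_p$ | relative error after $p$ passes |
| $\mathbb E$ | average over random orders |

## 1 Introduction

Many incremental learners skip an example which they already predict correctly (e.g., Platt, 1991). In their analysis of incremental projection learning (IPL), Sugiyama and Ogawa (2001b) showed by a three-dimensional example that such an example can be *potentially effective*: it changes nothing now but improves a later result. They proposed to reject an example only when a certain function $\xi$ vanishes. Their work leaves a quantitative question. If rejected examples are offered again in later passes, how long can their effectiveness stay hidden?

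The closest results known to us concern the Kaczmarz method, which projects onto one equation at a time. Oswald (1994) traced logarithmic factors in its rate to triangular truncation; see Yu and Diakonikolas (2026) for recent tight bounds. With normalized equations and tuned relaxation, the bounds of Oswald and Zhou (2017) halve the error in $O(\kappa\ln m)$ passes in a given order, and in $O(\kappa)$ passes with reshuffling. Hegland and Rieger (2023) obtained a Chebyshev-type rate for a variant with memory and symmetric sweeps. These analyses use an iteration matrix, which a learner with rejection does not have.

One-pass subset selection is also related. Elenberg et al. (2017) proved an impossibility result for general weakly submodular objectives. Gurumoorthy and Dhurandhar (2018) obtained constant factors for well-conditioned objectives by other selection rules. We know of no matching bounds for either rejection criterion, even for one pass.

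We proceed in three steps. First, the criterion $\xi=0$ is reduced to the usual criterion. Second, upper bounds are proved for three kinds of order. In a fixed or random order, the learner attains the $\sqrt\kappa$ dependence of the conjugate gradient method, although it uses no momentum. Finally, we construct training sets which show that all three rates have the right order. For one pass, the leading constant is determined exactly.

## 2 Formulation of learning with rejection

This section recalls projection learning and defines the quantities to be bounded.

### 2.1 Projection learning from accepted examples

Let $(x_j,y_j)$, $1\le j\le m$, be training examples, where $m\ge2$. The sampling functions $\psi_j\in H$ satisfy $g(x_j)=\langle g,\psi_j\rangle$, and we put $Ag=(g(x_j))_j$. The vector $y$ is $Af$ plus zero-mean noise with covariance $Q$. A subscript $S\subset\{1,\dots,m\}$ denotes restriction to the examples in $S$. IPL reproduces batch learning on the examples it accepts (Sugiyama & Ogawa, 2001a), so its result $f_S$ is as follows.

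**Proposition 1** (Ogawa, 1987; see Sugiyama & Ogawa, 2001b) *If $Q=0$, then $f_S=P_Sf$. If $Q$ is positive definite, then*
$$f_S=V_S^\dagger A_S^*Q_S^{-1}y_S,\qquad V_S=A_S^*Q_S^{-1}A_S,$$
*and $f_S$ has mean $P_Sf$ and variance $\operatorname{tr}V_S^\dagger$.*

Here $\dagger$ is the Moore–Penrose inverse. We write $f_*$ and $V_*$ when $S$ contains all examples.

### 2.2 Criteria and passes

Suppose that $j\notin S$ is presented. The *usual criterion* rejects it if $y_j=f_S(x_j)$. The *$\xi$-criterion* rejects it if
$$\xi=\psi_j-A_S^*(A_SA_S^*+Q_S)^\dagger(A_S\psi_j+q),\qquad q=(Q_{ij})_{i\in S},\tag{1}$$
is zero.

Learning starts from $S=\emptyset$, and a *pass* presents every example once. An accepted example stays in $S$. A rejected example returns in the next pass with the same output value. We distinguish three kinds of order:

- *Random:* the passes use independent uniform permutations.
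- *Fixed:* all passes use the same permutation.
- *Arbitrary:* the passes use any sequence of permutations.

**Definition 1** The matrix $G$ and the relative error $\varepsilon_p\ge0$ are defined in two settings.

**(I)** $Q=0$, $f_*\ne0$, and the usual criterion is used. Then $G=AA^*$ and
$$\varepsilon_p^2=\mathbb E\|f_*-f_{S_p}\|^2/\|f_*\|^2 .$$

**(II)** $Q$ is positive definite, $A\neq0$, and the $\xi$-criterion is used. Then $G=Q$, and $\varepsilon_p$ is the least number such that
$$\mathbb E V_{S_p}\succeq(1-\varepsilon_p^2)V_* .$$

The *condition number* is $\Lambda/\lambda$, where $\Lambda$ and $\lambda$ are the largest and smallest nonzero eigenvalues of $G$.

To interpret setting (II), take a non-random order with $\varepsilon_p<1$. Since $V_S\preceq V_*$ always holds, the two operators then have the same range, and the bias equals that of batch learning. The variance is at most $1/(1-\varepsilon_p^2)$ times the batch variance, with equality when $\dim H=1$.

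## 3 Relation between the two criteria

In this section, setting (II) is turned into a noiseless problem. Choose a basis $\varphi_1,\dots,\varphi_m$ of $\mathbb C^m$ with $\langle\varphi_j,\varphi_i\rangle=Q_{ij}$. Let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}\{\varphi_i:i\in S\}$. For $g\in H$, define $\hat g\in\mathbb C^m$ by $\langle\hat g,\varphi_j\rangle=g(x_j)$ for all $j$.

**Theorem 1 (Reduction)** *Let $Q$ be positive definite. Then $\|\Pi_S\hat g\|^2=\langle V_Sg,g\rangle$. Moreover, $\xi=0$ if and only if*
$$\langle\hat g-\Pi_S\hat g,\varphi_j\rangle=0\quad\text{for all }g\in H.$$

Appendix A contains the proof. The theorem says that the $\xi$-criterion tests for zero training error in a space whose kernel is the noise covariance. It therefore has potentially effective examples of its own.

For instance, let $H$ consist of the constants, with $\|1\|=1$. Let the noise be $(w_1,\,w_1+w_2,\,w_2+w_3)$, where the $w_i$ are uncorrelated with variance one. After the first example, the second has $\xi=0$. Rejecting it gives the final result $(2y_1+y_3)/3$, with variance $2/3$. Keeping it gives $(2y_1-y_2+y_3)/2$, with variance $1/2$.

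Thus Theorem 1 of Sugiyama and Ogawa (2001b), which declares such an example redundant, needs a further hypothesis. It does hold when the whole covariance is diagonal and positive definite, since $\xi=0$ then means $\psi_j=0$. The mechanism of the failure is that of suppressor variables in regression (Hamilton, 1987), and $\xi=0$ is a form of the redundancy condition of Breusch et al. (1999). Our concern below is the size and duration of the loss.

## 4 Recovery through repeated passes

This section bounds the error from above. Put
$$s_m=\frac1m\sum_{k=1}^m\frac1{\sin\frac{(2k-1)\pi}{2m}}=\frac2\pi\ln m+O(1).$$

**Theorem 2 (Upper bounds)** *In either setting, let the condition number be at most $\kappa$, and let $p\ge1$.*

*(a) In random order,* $\ \varepsilon_p\le2\exp\left(-\dfrac{2p-1}{4\sqrt\kappa+1}\right)$.

*(b) In a fixed order,* $\ \varepsilon_p\le2\exp\left(-\dfrac{2p-1}{s_m\sqrt\kappa}\right)$.

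*(c) In arbitrary orders,* $\ \varepsilon_p\le\exp\left(-\dfrac{2p}{\kappa s_m^2+3}\right)$.

*(d) If $G$ is nonsingular, one pass in any order gives*
$$\frac1{1-\varepsilon_1^2}\le1+\frac{(\sqrt\kappa-1)^2(s_m+1)^2}4 .$$

The proof is in Appendix B. The gain from (c) to (b) has a simple source. In a fixed order, every pass truncates the sequence of updates at the same places, so a weighted sum of many passes costs only one triangular truncation.

Exact tests are not essential. Suppose that in setting (I) an example is rejected when its absolute training error is at most $\delta$. Then (a)–(c) hold with $4\kappa$ in place of $\kappa$, as long as $\mathbb E\|f_*-f_{S_p}\|^2\ge4m\delta^2/\lambda$. This is also shown in Appendix B.

## 5 Training sets which delay the recovery

We now give the main result, which limits any improvement of Theorem 2.

**Theorem 3 (Lower bounds)** *Fix $\kappa>1$ and $0<\varepsilon<1$, and let $m\to\infty$. In either setting, each statement below holds for some instances with $m$ examples whose matrix $G$ is nonsingular with condition number at most $\kappa$. In setting (II), one may take $\dim H=1$.*

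*(a) In random order and for large $m$, $\varepsilon_p\le\varepsilon$ requires*
$$p\ge\frac{\sqrt\kappa-1}4\,\ln\frac1\varepsilon .$$

*(b) In a suitable fixed order, $\varepsilon_p\le\varepsilon$ requires*
$$p\ge(1-o(1))\,\frac{\sqrt\kappa-1}{\pi}\,\ln m\,\ln\frac1\varepsilon .$$

*(c) In a suitable sequence of orders, $\varepsilon_p\le\varepsilon$ requires*
$$p\ge(1-o(1))\,\frac{2(\sqrt\kappa-1)^2}{\pi^2}\,\ln^2m\,\ln\frac1\varepsilon .$$

*(d) After one pass in a suitable order,*
$$\frac1{1-\varepsilon_1^2}\ge(1-o(1))\,\frac{(\sqrt\kappa-1)^2}{\pi^2}\,\ln^2m .$$

The construction is in Appendix C. It makes the training error of each waiting example dip to zero exactly when that example is presented. The leading terms of Theorems 2 and 3 compare as follows.

| Worst case | Lower bound | Upper bound |
|---|---|---|
| Passes, random order | $\frac14(\sqrt\kappa-1)\ln\frac1\varepsilon$ | $(2\sqrt\kappa+\frac12)\ln\frac2\varepsilon+\frac32$ |
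| Passes, fixed order | $\frac{\sqrt\kappa-1}\pi\ln m\ln\frac1\varepsilon$ | $\frac{\sqrt\kappa}\pi\ln m\ln\frac2\varepsilon$ |
| Passes, arbitrary orders | $\frac{2(\sqrt\kappa-1)^2}{\pi^2}\ln^2m\ln\frac1\varepsilon$ | $\frac{2\kappa}{\pi^2}\ln^2m\ln\frac1\varepsilon$ |
| One-pass variance factor in (II) | $\frac{(\sqrt\kappa-1)^2}{\pi^2}\ln^2m$ | $\frac{(\sqrt\kappa-1)^2}{\pi^2}\ln^2m$ |

The last row shows that the loss of the $\xi$-criterion is unbounded in $m$ for every $\kappa>1$. This happens for a single unknown parameter and noise arbitrarily close to white. By comparison, ordinary least squares on all examples ignores the correlations and loses at most a factor $\kappa$.

The examples do not depend on exact arithmetic. In setting (I) there are finitely many pairs $(S,j)$, and their training errors vary continuously when $G$ is nonsingular. Hence a small positive threshold produces the same runs on a neighborhood of each instance.

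## 6 Conclusion

The usual criterion without noise and the $\xi$-criterion with correlated noise were shown to overlook effective examples in the same way. The worst-case number of passes which repairs the loss scales as $\sqrt\kappa$, $\sqrt\kappa\ln m$, or $\kappa\ln^2m$, according as the order is random, fixed, or arbitrary. The worst-case one-pass variance factor was found with its exact leading constant.

For several passes, the exact constants remain open; in particular, the table leaves a gap between $\sqrt\kappa-1$ and $\sqrt\kappa$. The lower bounds are asymptotic, and the required size of $m$ has not been optimized.

# Appendices

## A Proof of Theorem 1

The normal equations give $\Pi_S\hat g=\sum_{i\in S}\alpha_i\varphi_i$ with $\alpha=Q_S^{-1}A_Sg$. Therefore $\|\Pi_S\hat g\|^2=\alpha^*Q_S\alpha=\langle V_Sg,g\rangle$, and
$$\langle\hat g-\Pi_S\hat g,\varphi_j\rangle=g(x_j)-q^*\alpha=\langle g,\xi'\rangle,\qquad\xi'=\psi_j-A_S^*Q_S^{-1}q .$$
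Put $U=A_SA_S^*+Q_S$. Since $A_S\psi_j+q=A_S\xi'+UQ_S^{-1}q$, eq.(1) becomes
$$\xi=(I-A_S^*U^{-1}A_S)\xi'=(I+V_S)^{-1}\xi' .$$
Thus $\xi=0$ if and only if $\xi'=0$. ∎

## B Proof of Theorem 2

It suffices to treat the following situation. A vector $f\neq0$ lies in the span of $\psi_1,\dots,\psi_m$, and on this span
$$\lambda\|g\|^2\le\sum_j|\langle g,\psi_j\rangle|^2\le\Lambda\|g\|^2.\tag{2}$$
Acceptance is decided from $S$ and $j$, and $j$ is accepted at least whenever $\langle f-P_Sf,\psi_j\rangle\ne0$. Setting (I) has this form with $f_*$ as $f$. By Theorem 1, so does setting (II) for every $g$, with $\varphi_j$ as $\psi_j$ and $\hat g$ as $f$.

Let $e_q=f-P_{S_q}f$ and $E_q=\mathbb E\|e_q\|^2$. We have to bound $\sqrt{E_p/E_0}$. Let $d_{q,j}$ be the change in $P_Sf$ when $j$ is presented in pass $q$, and let $d_q=\sum_jd_{q,j}=e_{q-1}-e_q$. Two facts will be used:

- The vectors $d_{q,j}$ $(q\le p)$ and $e_p$ are mutually orthogonal, because the subspaces are nested.
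- Immediately after $j$ is presented, the error is orthogonal to $\psi_j$.

We also need three lemmas, proved in Appendix D. Lemma 1 is the triangular truncation bound of Mathias (1993). Lemma 3 is a form of the inequality of Shisha and Mond (1967).

**Lemma 1** *If $g_1,\dots,g_m$ are mutually orthogonal and the upper inequality of eq.(2) holds, then*
$$\sum_j\Big|\Big\langle\sum_{i\le j}g_i-\sum_{i>j}g_i,\ \psi_j\Big\rangle\Big|^2\le s_m^2\Lambda\Big\|\sum_ig_i\Big\|^2 .$$

**Lemma 2** *Let $\gamma>1$. Suppose that for all $w_1,\dots,w_p\ge0$,*
$$\mathbb E\Big\|\sum_qw_q(e_{q-1}+e_q)\Big\|^2\le\gamma^2\,\mathbb E\Big\|\sum_qw_qd_q\Big\|^2.\tag{3}$$
*Then $\sqrt{E_p/E_0}\le2e^{-(2p-1)/\gamma}$.*

**Lemma 3** *If the $\psi_j$ are linearly independent, then for every coefficient vector $\alpha$,*
$$\Big\|P_S\sum_{j\notin S}\alpha_j\psi_j\Big\|\le(\sqrt\Lambda-\sqrt\lambda)\|\alpha\| .$$

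**(Proof of (b))** Number the examples in their order. The error just after $j$ is presented in pass $q$ equals both $e_{q-1}-\sum_{i\le j}d_{q,i}$ and $e_q+\sum_{i>j}d_{q,i}$. It is orthogonal to $\psi_j$, so
$$\langle e_{q-1}+e_q,\psi_j\rangle=\Big\langle\sum_{i\le j}d_{q,i}-\sum_{i>j}d_{q,i},\ \psi_j\Big\rangle.\tag{4}$$
Multiply by $w_q$ and sum over $q$. The vectors $g_i=\sum_qw_qd_{q,i}$ are mutually orthogonal. Lemma 1 and eq.(2) therefore give eq.(3) with $\gamma=s_m\sqrt\kappa$, and Lemma 2 applies.

**(Proof of (c))** The same argument for pass $q$ alone gives $4\|e_q\|^2+\|d_q\|^2\le\kappa s_m^2\|d_q\|^2$. Since $\|d_q\|^2=E_{q-1}-E_q$, we obtain
$$E_q\le\Big(1-\frac4{\kappa s_m^2+3}\Big)E_{q-1}.$$

**(Proof of (d))** Let $S=S_1$. Put $\psi_j'=P_S\psi_j$ for $j\notin S$, and $\psi'_j=0$ for $j\in S$. Then for every $j$,
$$\langle e_1,\psi_j\rangle=-\Big\langle\sum_{i>j}d_{1,i},\ \psi_j'\Big\rangle .$$
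By Lemma 3, the $\psi_j'$ satisfy the upper inequality of eq.(2) with constant $(\sqrt\Lambda-\sqrt\lambda)^2$. The sum over $i>j$ is half the difference between the full sum and the signed sum in Lemma 1. Hence
$$\sqrt\lambda\,\|e_1\|\le\tfrac12(s_m+1)(\sqrt\Lambda-\sqrt\lambda)\|d_1\| .$$
Now use $E_0/(E_0-E_1)=1+\|e_1\|^2/\|d_1\|^2$.

**(Proof of (a))** Generate the orders by presenting $j$ at time $U_{q,j}$ of pass $q$, where the $U_{q,j}$ are independent and uniform on $(0,1)$. Let $e_q(t)$ be the error at time $t$ of pass $q$, and put
$$g=\sum_{q\le p}w_q\int_0^1e_q(t)\,dt .$$
The inner product of two errors is the squared norm of the later one. Since these norms decrease, $\|g\|\ge\|\sum_qw_qe_q\|$.

Fix $j$ and condition on the times of all other examples. Let $r_q(t)$ be the absolute training error at $j$ in the run from which $j$ is deleted. The actual run agrees with that run until $j$ is accepted, and afterwards its training error at $j$ is zero. Let $I_q$ indicate that $j$ has not been accepted before pass $q$, and put
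$$X_q=w_qI_q\,r_q(U_{q,j}),\qquad Y_q=w_qI_q\int_0^1r_q(t)\,dt .$$
Then $|\langle g,\psi_j\rangle|\le\sum_qY_q$.

The variable $Y_q$ is the conditional mean of $X_q$ given $U_{1,j},\dots,U_{q-1,j}$. Following the argument for the dual Doob inequality (Burkholder et al., 1972), we have
$$\mathbb E\Big(\sum_qY_q\Big)^2\le2\,\mathbb E\sum_qY_q\sum_{k\le q}Y_k=2\,\mathbb E\sum_qX_q\sum_{k\le q}Y_k\le2\,\mathbb E\Big[\sum_qX_q\sum_kY_k\Big].$$
By the Cauchy–Schwarz inequality, $\mathbb E(\sum Y_q)^2\le4\,\mathbb E(\sum X_q)^2$.

A nonzero $X_q$ forces acceptance, so at most one $X_q$ is nonzero. Also $X_q=w_q|\langle d_{q,j},\psi_j\rangle|\le w_q\sqrt\Lambda\|d_{q,j}\|$. Consequently,
$$\mathbb E|\langle g,\psi_j\rangle|^2\le4\Lambda\sum_qw_q^2\,\mathbb E\|d_{q,j}\|^2 .$$
Summing over $j$ and using eq.(2) gives
$$\mathbb E\Big\|\sum_q w_qe_q\Big\|^2\le4\kappa\,\mathbb E\Big\|\sum_q w_qd_q\Big\|^2 .$$
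Since $e_{q-1}+e_q=2e_q+d_q$, eq.(3) holds with $\gamma=4\sqrt\kappa+1$. ∎

**(Positive thresholds)** Let $W=\sum_qw_q$. In (b) and (c), eq.(4) acquires an error of at most $2\delta$. For $g=\sum w_q(e_{q-1}+e_q)$, this adds $2\delta\sqrt mW$ to the bound on $\|Ag\|$, while $\|g\|\ge2W\sqrt{E_p}$.

In (a), replace $r_q$ by zero wherever $r_q\le\delta$. This adds $\delta\sqrt mW$ to the bound on $(\mathbb E\|Ag\|^2)^{1/2}$, while $\mathbb E\|g\|^2\ge W^2E_p$.

If $E_p\ge4m\delta^2/\lambda$, the added term is in each case at most $\frac12(\lambda\,\mathbb E\|g\|^2)^{1/2}$. Absorbing it replaces $\lambda$ by $\lambda/4$.

## C Proof of Theorem 3

We construct instances of setting (I) in coordinate spaces. If $\psi_1,\dots,\psi_m$ is a basis, identifying $g$ with the function $x_j\mapsto\langle g,\psi_j\rangle$ makes the space a reproducing kernel Hilbert space.

Each instance transfers to setting (II). Take its Gram matrix as $Q$, and let the new $H$ be spanned by the function $x_j\mapsto\langle f,\psi_j\rangle$. By Theorem 1, the accepted sets and the errors $\varepsilon_p$ are unchanged.

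**(Proof of (a))** Let $u_0,\dots,u_{m-1}$ be orthonormal, let $u_{-1}=0$, and put
$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\psi_t=u_t-\rho u_{t-1},\qquad f=\sum_t\rho^tu_t .$$
The singular values of $A$ lie in $[1-\rho,1+\rho]$, so the condition number is at most $\kappa$.

When $0,\dots,t-1$ have been accepted, only example $t$ has a nonzero training error. A pass therefore accepts $k$ or more examples with probability at most $1/k!$, and $\mathbb E|S_p|\le(e-1)p$. Jensen's inequality yields $\varepsilon_p^2\ge\rho^{2(e-1)p}-\rho^{2m}$.

We have $\ln(1/\rho)\le2/(\sqrt\kappa-1)$. For $p\le\frac14(\sqrt\kappa-1)\ln(1/\varepsilon)$, it follows that $\varepsilon_p^2\ge\varepsilon^{e-1}-\rho^{2m}$. This exceeds $\varepsilon^2$ for large $m$.

**(Proof of (b), (c), and (d))** Fix $M$ with $1<M<\kappa^{1/4}$, and put
$$c=M^2-1,\quad\ell=\lceil\ln m\rceil,\quad b=\lfloor m/\ell^{16}\rfloor,\quad n=\ell^5b,\quad N=\ell^3,\quad T=Nn .$$

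*Step 1: a bounded polynomial with a large partial sum.* We use the device behind Fejér's example of a divergent Fourier series. For $1\le l<b$ let $h_l=(1-l/b)/(\pi l)$, and define
$$\eta(z)=\sum_lh_l(z^{-l}+\dots+z^{l-1}),\qquad h(z)=(1-z)\eta(z)=\sum_lh_l(z^{-l}-z^l).$$
The constant coefficient of $\eta$ is
$$\tau=\sum_lh_l=(1+o(1))\frac{\ln m}\pi .$$
The function $h(e^{ix})$ is $-2i/\pi$ times a Fejér mean of the sawtooth $(\pi-x)/2$, $0<x<2\pi$. Also $\sum_l2lh_l\le b$. Hence on the unit circle,
$$h(z)\in i[-1,1],\qquad|\eta(z)|\le b,\qquad|h(z)|\le b|1-z|.\tag{5}$$

*Step 2: lags.* For changing orders we need shifts with small exponential sums, as in random Cayley graphs (Alon & Roichman, 1994).

**Lemma 4** *Let $D=\ell^8$ and let $m$ be large. There are integers $0\le r_{k,a}<n/\ell$, for $1\le k\le N$ and $1\le a\le D$, such that*
$$\Big|\frac1D\sum_az^{r_{k,a}}\Big|\le3\ell^{-2},\qquad\Big|\frac1D\sum_az^{r_{k,a}-r_{k',a}}\Big|\le3\ell^{-3}\quad(k\ne k')$$
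*whenever $|z|=1$ and $|1-z|\ge\ell^3/n$.*

The remaining parameters are chosen as follows.

| Case | $D$ | $\theta$ | Lags $l_{k,a}$ | $n'$ |
|---|---|---|---|---|
| (b) | $1$ | $1/(c\tau)$ | $kn\ \ (k\ge1)$ | $n$ |
| (c), (d) | $\ell^8$ | $1/(2c^2\tau^2)$ | $kn+r_{k,a}\ \ (1\le k\le N)$ | $n+n/\ell$ |

In both cases $\theta\to0$, $\theta N\to\infty$, and $DT\le m$.

*Step 3: the training set.* Put $\rho=e^{-\theta/n}$ and $\chi(z)=\sum_{l=0}^{n-1}(1-l/n)z^l$. For $1\le a\le D$, define
$$J_a(z)=\frac1\tau\sum_k(\rho z)^{l_{k,a}},\qquad\sigma_a(z)=\frac1{1-\rho z}+(M-1)\chi(z)-J_a(z)\eta(z).$$
For each $a$, the lags are at least $n$ and at least $b$ apart. The exponents of $\eta$ lie strictly between $-b$ and $b$. Therefore $\sigma_a$ is a power series, analytic for $|z|<1/\rho$, whose coefficients satisfy
$$[z^0]\sigma_a=M,\qquad[z^{l_{k,a}}]\sigma_a=0.\tag{6}$$

Let $\mathbf 1\in\mathbb R^D$ be the vector of ones, $v=\mathbf 1/\sqrt D$, and $\sigma=(\sigma_a)_a/\sqrt D$. Define the $D\times D$ matrix function
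$$B(z)=\sum_{l\ge0}B_lz^l=M(I-vv^\top)+(1-\rho z)\sigma(z)v^\top .$$
Its coefficients are real, $B_0=MI$, and $(B(z)\mathbf 1)_a=(1-\rho z)\sigma_a(z)$.

Let $L$ be the block lower triangular matrix with blocks $B_{t-t'}$, $0\le t'\le t<T$. Its rows, indexed by $(t,a)$, are our sampling functions. The target $f$ has all coordinates in block $t$ equal to $\rho^t$.

**Lemma 5** *Uniformly on $|z|=1$, the singular values of $B(z)$ lie in $[1-o(1),M^2+o(1)]$. For large $m$, $B(z)$ is invertible on $|z|\le1$.*

By the lemma, $B^{-1}$ is analytic on the closed disc, so $L$ and $L^{-1}$ are finite Toeplitz sections of $B$ and $B^{-1}$. Thus $\|L\|\le M^2+o(1)$ and $\|L^{-1}\|\le1+o(1)$. The Gram matrix $LL^\top$ has condition number at most $M^4+o(1)<\kappa$.

To obtain exactly $m$ examples, append sampling functions of norm $M$ in new orthogonal coordinates on which $f$ vanishes. They are always rejected, and the bound on the condition number is preserved.

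*Step 4: the orders.* Suppose that exactly the blocks $0,\dots,t-1$ have been accepted. Their sampling functions span the first $t$ coordinate blocks. For $l\ge0$, the training error of $(t+l,a)$ is therefore
$$\sum_{i=0}^l(B_{l-i}\mathbf 1)_a\,\rho^{t+i}=\rho^t\,[z^l]\sigma_a .$$
By eq.(6), this is zero when $l=l_{k,a}$. For $l=0$ it is $M\rho^t\ne0$. Since $B_0=MI$, accepting other members of block $t$ does not change this last value.

Consider stages $t=0,\dots,T-1$. Stage $t$ first presents all existing examples $(t+l_{k,a},a)$, which are rejected. It then presents block $t$, which is accepted. Divide the stages into consecutive windows of length $n'$. We turn each complete window into a pass.

Consecutive terms of $0,l_{1,a},l_{2,a},\dots$ differ by at most $n'$, and the sequence contains a term of size at least $T$. Hence $(t,a)$ is presented in every window which begins at or before stage $t$. In each such window keep one of its presentations, choosing the accepting one if there is one. In later windows, insert the example anywhere. These changes do not affect the accepted sets, and each window is now a permutation.

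In case (b), all these permutations can be taken equal: sort by $t\bmod n$, and break ties by decreasing $t$.

*Step 5: the error.* If $pn'\le T$, then $p$ passes accept exactly the first $pn'$ blocks. Hence
$$1-\varepsilon_p^2=\frac{1-e^{-2p\theta n'/n}}{1-e^{-2\theta N}} .$$
Since $n'/n\to1$ and $\theta N\to\infty$, reaching $\varepsilon_p\le\varepsilon$ requires $p\ge(1-o(1))\theta^{-1}\ln(1/\varepsilon)$. For $p=1$ in the second case,
$$\frac1{1-\varepsilon_1^2}=\frac{1+o(1)}{2\theta}=(1+o(1))c^2\tau^2 .$$
As $M$ approaches $\kappa^{1/4}$, $c$ approaches $\sqrt\kappa-1$. This proves (b), (c), and (d). ∎

## D Proofs of lemmas

**(Proof of Lemma 1)** Let $\zeta$ range over the roots of $\zeta^m=-1$, and put
$$c_\zeta=\frac1m\sum_{l=0}^{m-1}\zeta^{-l}=\frac2{m(1-\zeta^{-1})}.$$
Then $\sum_\zeta c_\zeta\zeta^l$ is $1$ for $0\le l<m$ and $-1$ for $-m\le l<0$. Moreover, $\sum_\zeta|c_\zeta|=s_m$. The $j$-th inner product in the lemma thus equals
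$$\sum_\zeta c_\zeta\zeta^j\Big\langle\sum_i\zeta^{-i}g_i,\ \psi_j\Big\rangle .$$
By orthogonality, $\|\sum_i\zeta^{-i}g_i\|=\|\sum_ig_i\|$. The triangle inequality in $\mathbb C^m$ and eq.(2) finish the proof. ∎

**(Proof of Lemma 2)** Let $W_q=w_1+\dots+w_q$ and $W_0=0$. Then
$$\sum_qw_q(e_{q-1}+e_q)=\sum_q(W_{q-1}+W_q)d_q+2W_pe_p .$$
By orthogonality, eq.(3) reads
$$4W_p^2E_p\le\sum_q\big[\gamma^2(W_q-W_{q-1})^2-(W_q+W_{q-1})^2\big](E_{q-1}-E_q).$$
Choose $W_q=\sinh(q\alpha)$, where $\tanh(\alpha/2)=1/\gamma$. Every bracket equals
$$4\cosh^2(\alpha/2)\big[\cosh^2((q-\tfrac12)\alpha)-\sinh^2((q-\tfrac12)\alpha)\big]=4\cosh^2(\alpha/2).$$
The sum telescopes, giving $\sinh^2(p\alpha)E_p\le\cosh^2(\alpha/2)(E_0-E_p)$. Therefore
$$\sqrt{E_p/E_0}\le\frac{\cosh(\alpha/2)}{\cosh(p\alpha)}\le2e^{-(p-1/2)\alpha}.$$
Finally, $\alpha\ge2/\gamma$. ∎

**(Proof of Lemma 3)** If $\Lambda=\lambda$, the $\psi_j$ are orthogonal and the claim is trivial. Otherwise, let $g=\sum_{j\notin S}\alpha_j\psi_j$ and $P_Sg=\sum_{i\in S}\beta_i\psi_i$. For real $t$,
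$$\|g+tP_Sg\|^2=\|g-P_Sg\|^2+(1+t)^2\|P_Sg\|^2$$
lies between $\lambda(\|\alpha\|^2+t^2\|\beta\|^2)$ and $\Lambda(\|\alpha\|^2+t^2\|\beta\|^2)$. Use the upper bound at $t=\sqrt\lambda/(\sqrt\Lambda-\sqrt\lambda)$ and the lower bound at $t=-\sqrt\Lambda/(\sqrt\Lambda-\sqrt\lambda)$. On subtraction the terms in $\beta$ cancel, leaving
$$\frac{\Lambda-\lambda}{(\sqrt\Lambda-\sqrt\lambda)^2}\|P_Sg\|^2\le(\Lambda-\lambda)\|\alpha\|^2 .\qquad∎$$

**(Proof of Lemma 4)** Choose the $r_{k,a}$ independently and uniformly from $\{0,\dots,n/\ell-1\}$. On the stated arc, the mean of $z^{r_{k,a}}$ has modulus at most $2\ell/(n|1-z|)\le2\ell^{-2}$. The mean of $z^{r_{k,a}-r_{k',a}}$ has modulus at most $4\ell^{-4}$.

There are $N^2$ averages to control. At a given point of the circle, Hoeffding's inequality shows that each deviates from its mean by more than $\ell^{-3}$ with probability at most $4e^{-\ell^2/4}$. Since $4N^2m^2e^{-\ell^2/4}\to0$, some choice avoids all these deviations at $m^2$ equally spaced points.

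The deviations are $2n$-Lipschitz in $\arg z$, and $n\le m$. They are therefore at most $\ell^{-3}+O(1/m)\le2\ell^{-3}$ on the whole circle. Adding the bounds on the means gives the lemma. ∎

**(Proof of Lemma 5)** Let $|z|=1$, $J=(J_a)_a/\sqrt D$, and $\omega(z)=(z+\dots+z^n)/n$. Then
$$(1-z)\chi=1-\omega,\qquad|\omega|\le\min\Big(1,\frac2{n|1-z|}\Big),\qquad|J_a|\le\frac1{\tau\theta}=O(\ell).$$
Write $1-\rho z=(1-z)+(1-\rho)z$. By eq.(5),
$$(1-\rho)\,|(M-1)\chi-J_a\eta|\le\frac\theta n\Big(Mn+\frac b{\tau\theta}\Big)=o(1).$$
It follows that, in operator norm and uniformly in $z$,
$$B=MI-(M-1)\,\omega\,vv^\top-h\,Jv^\top+o(1).\tag{7}$$
We examine three cases.

*(i) $|1-z|<\ell^3/n$.* Here $|h|\le\ell^{-2}$, so $hJ=o(1)$. The remaining matrix in eq.(7) is normal, and its eigenvalues lie in the disc $\Delta_0=\{\zeta:|\zeta-M|\le M-1\}$. Their moduli lie in $[1,2M-1]\subset[1,M^2]$.

*(ii) $|1-z|\ge\ell^3/n$, case (b).* Here $\omega=o(1)$, so $B=M-hJ+o(1)$ is a scalar. With $R=e^{-\theta}$, the value $J=\tau^{-1}Rz^n/(1-Rz^n)$ lies on the circle with center $R^2/(\tau(1-R^2))$ and radius $R/(\tau(1-R^2))$. Both numbers tend to $c/2$.

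Thus $J$ is within $o(1)$ of the disc $\Delta$ with diameter $[0,c]$. This disc is convex and contains $0$, and $h\in i[-1,1]$. Hence $B$ is within $o(1)$ of one of the discs $\Delta_\pm=M\pm i\Delta$. Their centers have modulus $(M^2+1)/2$ and their radius is $(M^2-1)/2$, so their points have moduli in $[1,M^2]$.

*(iii) $|1-z|\ge\ell^3/n$, cases (c) and (d).* Again $\omega=o(1)$. Put $\beta_k=e^{-k\theta}/\tau$, so that
$$\sum_k\beta_k\le\frac1{\tau\theta}=O(\ell),\qquad\sum_k\beta_k^2\le\frac1{2\theta\tau^2}=c^2 .$$
Since $1-\rho^{r_{k,a}}\le\theta/\ell$, we have $J_a=\sum_k\beta_kz^{kn+r_{k,a}}+o(1)$. By Lemma 4, the average of these sums over $a$ is $O(\ell\cdot\ell^{-2})$, and their mean square is at most $c^2+O(\ell^2\cdot\ell^{-3})$. That is,
$$v^\top J=o(1),\qquad\|J\|\le c+o(1).$$
Consequently $B=MI+uv^\top+o(1)$ for some $u\perp v$ with $\|u\|\le c$. The singular values of $MI+uv^\top$ are $M$ and $\sqrt{M^2+\|u\|^2/4}\pm\|u\|/2$. All of them lie in $[1,M^2]$.

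It remains to prove invertibility. Since $B$ acts as $MI$ on $v^\perp$, we have $\det B=M^{D-1}\,v^\top Bv$. In all three cases, $v^\top Bv$ is within $o(1)$ of the compact set $\Delta_0\cup\Delta_+\cup\Delta_-$, which is disjoint from $(-\infty,0]$. For large $m$, its winding number on the unit circle is therefore zero. By the argument principle, $\det B$ has no zero in the closed disc. ∎
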